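# Tight Doubly Exponential Bounds on Invariant Databases and Gap Automata for Time-Series Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arafailova, Beldiceanu and Simonis synthesise invariants for pairs of time-series constraints that count the maximal occurrences of a regular expression or add up their widths. Their proofs use gap automata, which they construct under four conditions. We determine the cost of making this approach complete for arbitrary regular expressions of length $\ell$. Gap automata always exist, and their worst-case size for gap $\delta$ is $2^{\ell^{\Theta(\ell)}}(\delta+1)^{\Theta(\ell)}$. When each invariant forbids a conjunction of linear inequalities and congruences, a finite database eliminating all infeasible results always exists, and its worst-case size is $2^{\ell^{\Theta(\ell)}}$. Checking such an invariant is coNEXPTIME-complete. So is checking that an inequality is a facet for all large lengths in a residue class. The doubly exponential lower bounds come from one construction, in which overlapping maximal occurrences carry a permutation that serves as the memory of a program.

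## 1 Introduction

We determine the worst-case size of a complete database of invariants for two time-series constraints on the same sequence, and that of the automata used to prove such invariants. The constraints are $\mathrm{nb}\_\sigma$, which counts the maximal occurrences of a regular expression $\sigma$, and $\mathrm{sum\_width}\_\sigma$, which adds up their widths [4].

Arafailova, Beldiceanu and Simonis [2] generate 2000 invariants for 44 such constraints. Their facet analysis and their proofs of non-linear invariants rest on the *$\delta$-gap automaton*, which accepts the time series whose result is $\delta$ below the maximum for their length. They construct it under four *principal conditions*. Neither the database nor the proof method is guaranteed to be complete.

We show that both can be made complete for every regular expression, and that the price is doubly exponential in $\ell\log\ell$, where $\ell$ is the length of the expression. The logarithm is due to maximality. Overlapping occurrences are all maximal only if they end in the order in which they start, so they can transport a permutation of $\Theta(\ell)$ elements.

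We make four contributions.

- First, Section 4 removes the principal conditions. Every constraint of the two families has a $\delta$-gap automaton with $2^{\ell^{O(\ell)}}(\delta+1)^{2\ell+2}$ states. Every pair has a complete database of $2^{\ell^{O(\ell)}}$ invariants, each forbidding a conjunction of linear inequalities and congruences.
- Second, Sections 5, 6.1 and 6.2 give our main result: both bounds are optimal up to the constants in the exponents. The database bound covers all the kinds of invariants synthesised in [2].
- Third, Section 6.3 shows that a false invariant of the form mined in [2] can hold up to length $2^{\ell^{\Omega(\ell)}}$. It also shows that validity and facet analysis are coNEXPTIME-complete.
- Fourth, Section 6.4 treats $\mathrm{nb}\_\sigma$ when $\sigma$ has a homogeneous seed transducer. The bound of [2], cubic in $\delta$, drops to an optimal linear one. Yet a complete database may still need $2^{2^{\Omega(\ell)}}$ invariants.

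The lower bounds are worst-case statements about patterns built for the purpose. They do not concern the short patterns of the catalogue [3].

We build on three lines of earlier work. (1) The upper bounds use bimachines [12], the eventual periodicity of maximum path weights [7], and the normal form for Parikh images of Kopczyński and To [8, 14]. We prove the quantitative versions that we need. (2) Encoding truth assignments by residues modulo primes is due to Stockmeyer and Meyer [13], and cycles of coprime lengths are the usual source of lower bounds for unary automata [5]. (3) Amarilli, Kimelfeld, Labbé and Mengel [1] study the selection of maximal matches in document spanners, and prove a $2^{\Omega(n)}$ state lower bound for a different domination order. Permutations are a classical source of factorial bounds, as in Büchi complementation [9]. What is new here is a pattern of length $O(k)$ whose extremal time series simulate a program with $\Theta(k\log k)$ bits of memory.

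## 2 Background

### 2.1 Patterns and Time-Series Constraints

The *signature* of an integer sequence of length $n\ge1$ is the word of length $t=n-1$ that compares consecutive elements. We write $0,1,\#$ for '=', '<', '>', and $\Sigma=\{0,1,\#\}$. Domains are unrestricted, so every word is a signature. Logarithms are binary.

A *pattern* $\sigma$ is a regular expression over $\Sigma$, built with union, concatenation and star, whose language is non-empty and does not contain the empty word $\varepsilon$. Its *length* $\ell$ is its number of occurrences of letters. Asymptotic bounds assume $\ell\ge2$.

An *occurrence* of $\sigma$ in $w$ is an interval $[i,j]$ such that $w_i\cdots w_j$ matches $\sigma$. It is *maximal* if no other occurrence contains it. Its *width* is $j-i+2-a_\sigma-b_\sigma$, where $a_\sigma,b_\sigma$ are natural numbers whose sum is at most the length of a shortest word matching $\sigma$.

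The *result* $R(w)$ is the number of maximal occurrences for $\mathrm{nb}\_\sigma$, and the sum of their widths for $\mathrm{sum\_width}\_\sigma$. A *constraint* always belongs to one of these two families.

### 2.2 Gap Automata and Seed Transducers

Let $U(t)=\max_{|w|=t}R(w)$ and $\mathrm{up}(n)=U(n-1)$. The *gap* of $w$ is $U(|w|)-R(w)$. The *$\delta$-gap automaton* is the minimal deterministic automaton accepting the words of gap $\delta$.

**Example 1 (gap).** The peak pattern $1(1|0)^*(\#|0)^*\#$ has length 6, and its number of maximal occurrences satisfies $U(t)=\lfloor t/2\rfloor$. The series $\langle3,5,4,4,7,7,1\rangle$ has signature $1\#010\#$, two peaks, and gap 1. △

A *seed transducer* for $\sigma$ is a complete deterministic automaton with some transitions marked *found*, such that the number of found-transitions taken on any word is its number of maximal occurrences. It is *homogeneous* if, from every target of a found-transition, the shortest path containing a found-transition has the same finite length $d$.

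The homogeneity property of [2] asks for this, and also that the pattern be recognisable in the sense of [6], which provides the transducer. We work with the transducer directly.

## 3 Types of Invariants

Consider two constraints with results $R_1,R_2$. An integer triple $(n,R_1,R_2)$ with $n\ge1$ is *feasible* if some series of length $n$ has these results.

**Definition 1 (invariant, complete database).** An *invariant* is the negation of a conjunction of conditions. Each condition is a linear inequality or a linear congruence, with integer coefficients, in $n,R_1,R_2,\mathrm{up}_1(n),\mathrm{up}_2(n)$. An invariant *eliminates* the triples that violate it, and is *valid* if none of them is feasible. A *complete database* is a set of valid invariants that eliminates every infeasible triple.

This format contains the linear, conditional linear and non-linear invariants of [2], with all eight atomic relations. As in [2], the negation of a congruence is not a single condition. We do not restrict the coefficients or the number of conditions.

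**Definition 2 (facet).** A linear inequality in $n,R_1,R_2$ is a *facet at length $n$* if all feasible triples of that length satisfy it, and two distinct ones satisfy it with equality.

This is the criterion used in [2].

## 4 Synthesising Gap Automata and Complete Databases for Every Pattern

We first represent a constraint by a weighted automaton and analyse its heaviest paths. We then derive the two upper bounds.

### 4.1 Constructing a Weighted Automaton

The position automaton of $\sigma$ is a nondeterministic automaton for its language. It has an initial state $q_0$, which no transition enters, and a set $Q$ of $\ell$ other states.

**Definition 3 (left and right types).** Let $u,v$ be words and $q\in Q$.

- $s_u(q)$ is the least $i$ such that $u_i\cdots u_{|u|}$ leads from $q_0$ to $q$, or $\infty$ if there is none.
- $e_v(q)$ is the greatest $j\ge0$ such that $v_1\cdots v_j$ leads from $q$ to an accepting state, or $-\infty$ if there is none.

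The *left type* $\alpha(u)$ records which $s_u(q)$ are finite and how they compare. The *right type* $\beta(v)$ records which $e_v(q)$ are finite, which are zero, and how they compare.

There are at most $(\ell+2)^\ell$ types of each kind.

**Lemma 1 (weighted automaton).** *Let $N=(\ell+2)^{2\ell}$. For every constraint one can compute, in time $N^{O(1)}$, an automaton with at most $N$ states and integer weights in $[-N,N]$, in which every word $w$ has exactly one accepting path, of weight $R(w)$.*

*Moreover, there are a map $z:\Sigma^*\to\mathbb Z^{2\ell+2}$, whose first coordinate is the length, and affine functions $f_{\alpha,\beta}$ such that*
$$R(uv)=f_{\alpha(u),\beta(v)}(z(u))+g_{\alpha(u)}(v),\tag{1}$$
*where the two terms are the weights of the parts of this path that read $u$ and $v$.*

*Proof.* **[Occurrences covering a position]** Consider $uv$ with $u\ne\varepsilon$. Call $q$ *live* if $s_u(q)$ and $e_v(q)$ are finite. Then $J(q)=[s_u(q),|u|+e_v(q)]$ is an occurrence, and every occurrence covering position $|u|$ lies in some $J(q)$.

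The maximal occurrences covering $|u|$ are thus the maximal intervals among the $J(q)$. The two types determine which states yield them, and which states yield the same one. Hence they determine the number $c\le\ell$ of these occurrences, and the number $d\le1$ of those ending at $|u|$. Give position $|u|$ the weight $d$ for $\mathrm{nb}\_\sigma$, and $c+(1-a_\sigma-b_\sigma)d$ for $\mathrm{sum\_width}\_\sigma$. The weights of all positions add up to the result.

**[Construction]** For a letter $x$, the value $s_{ux}(q)$ is the minimum of $s_u(q')$ over the $x$-predecessors $q'$ of $q$, where $q_0$ counts as $|u|+1$. The value $e_{xv}(q)$ is the maximum of $1+e_v(q')$ over the $x$-successors $q'$, and of $0$ if $q$ is accepting. So $\alpha(u)$ and $x$ determine $\alpha(ux)$, while $x$ and $\beta(v)$ determine $\beta(xv)$.

Take the pairs of types as states. Put a transition from $(\alpha(u),\beta(xv))$ to $(\alpha(ux),\beta(v))$, labelled $x$ and carrying the weight of that position. Initial states have left type $\alpha(\varepsilon)$, and accepting states have right type $\beta(\varepsilon)$. Left types are forced forwards and right types backwards, so the accepting path is unique. Its weight on $v$ depends only on $\alpha(u)$ and $v$.

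**[Weight on $u$]** Let $A_u(i)$ be the total contribution, in number or width, of the maximal occurrences of the word $u$ that start before $i$ and end before $|u|$. Let $z(u)$ list $|u|$, the $s_u(q)$ with $\infty$ replaced by 0, the $A_u(s_u(q))$, and $A_u(\infty)$.

Let $s^*$ be the least $s_u(q)$ over the live states, or $\infty$ if there is none. An occurrence ending before $|u|$ is maximal in $uv$ iff it is maximal in $u$ and starts before $s^*$. These occurrences contribute $A_u(s^*)$.

The rest of the weight on $u$ is $d$ for $\mathrm{nb}\_\sigma$. For $\mathrm{sum\_width}\_\sigma$ it is $(1-a_\sigma-b_\sigma)d$ plus one term $|u|-s_u(q)+1$ for each distinct maximal interval $J(q)$. Once the types are fixed, the total is affine in $z(u)$. For $u=\varepsilon$, with $d=0$, the same expression gives 0. ∎

### 4.2 Analysing the Heaviest Paths

In an automaton with $N$ states, cut an accepting path at the first visit of each state, and delete simple cycles from each piece for as long as possible. What remains is an accepting path of length at most $N^2$ through the same states, which we call a *skeleton*. Each deleted cycle can be reinserted any number of times.

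**Lemma 2 (heaviest paths).** *Consider an automaton with at most $N$ states, an accepting path of every length, and weights in $\mathbb Z^j$ with entries in $[-K,K]$, $K\ge1$. Let $V(t)$ be the lexicographically greatest weight of an accepting path of length $t$. Put $P=N!$, $L=N^2+NP$ and $\theta=4KLP+1$. On each residue class modulo $P$, the function $V$ is affine for $t\ge\theta$. The entries of its slope are multiples of $1/P$ in $[-K,K]$.*

*Proof.* Split a heaviest path of length $t>L$ into a skeleton and simple cycles. For each $i\le N$, group the cycles of length $i$ into bundles of total length $P$. The skeleton and the left-over cycles have a total length $t'\le L$ and a weight $b$. Replacing every bundle by the heaviest one, of weight $\kappa$, does not decrease the weight. So
$$V(t)=b+\kappa(t-t')/P.$$

Each affine function obtained in this way is attained by an accepting path at every length $t\ge t'$ in its residue class. Beyond $L$, the function $V$ is therefore a maximum of finitely many of them. The entries of their slopes are multiples of $1/P$, and those of their constant terms are at most $2KL$ in absolute value. For $t\ge\theta$, each coordinate of the difference of two of them has constant sign, so one of them is the maximum throughout. ∎

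### 4.3 Synthesising the $\delta$-Gap Automaton

**Theorem 1 (existence of gap automata).** *For every constraint with a pattern of length $\ell$ and every $\delta\ge0$, the $\delta$-gap automaton exists and has at most $2^{\ell^{O(\ell)}}(\delta+1)^{2\ell+2}$ states.*

*Proof.* By Lemmas 1 and 2, $U(t)=\lambda_\rho t+c(t)$ with $\rho=t\bmod P$. Here $c(t+P)=c(t)$ for $t\ge\theta$, and so $|c(t)|\le2N(\theta+P)$ for all $t$. By (1), the gap of $uv$ is $F+G+c(|uv|)$, where $\rho=|uv|\bmod P$ and
$$F=\lambda_\rho|u|-f_{\alpha(u),\beta(v)}(z(u)),\qquad G=\lambda_\rho|v|-g_{\alpha(u)}(v).$$

**[Range of $F$]** Put $E=2N^2P+2N(\theta+P)$. The right type and the length modulo $P$ are computed by an automaton with at most $NP$ states that reads backwards. So $v$ can be replaced by a word shorter than $NP$ without changing $F$. After this replacement $|G|\le2N^2P$, and the gap is non-negative. Hence $F\ge-E$.

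Replacing $u$ instead gives $G\ge-E$. If $uv$ has gap $\delta$, then $F$ is thus a multiple of $1/P$ in $[-E,\delta+2E]$.

**[Equivalent prefixes]** For a fixed left type $\alpha$, consider the equations
$$\lambda_\rho z_1-f_{\alpha,\beta}(z)=y,$$
for all $\rho$, all $\beta$, and all multiples $y$ of $1/P$ in $[-E,\delta+2E]$. Their number is $M\le2^{N^{O(1)}}(\delta+1)$.

Suppose that $u$ and $u'$ have left type $\alpha$, and that $z(u)$ and $z(u')$ satisfy the same equations. Suppose also that their lengths are equal, or are both at least $\theta$ and congruent modulo $P$. If $uv$ has gap $\delta$, then $u'v$ has the same values of $F$, $G$ and $c$, and so it has gap $\delta$. By symmetry, $u$ and $u'$ are Myhill–Nerode equivalent.

**[Size]** The set of equations satisfied by a point is determined by their common solution space. In dimension $2\ell+2$, this space is defined by at most $2\ell+2$ of the equations. There are therefore at most $N(\theta+P)(M+1)^{2\ell+2}$ equivalence classes. ∎

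### 4.4 Synthesising a Complete Database

**Theorem 2 (existence of complete databases).** *Every pair of constraints with patterns of length at most $\ell$ has a complete database of at most $2^{\ell^{O(\ell)}}$ invariants.*

*Proof.* Take the product of the two automata of Lemma 1, and let $N=\ell^{O(\ell)}$ bound its size and its weights. Weight a transition by $(1,r_1,r_2)$, where $r_1,r_2$ are its two weights. The weights of the accepting paths form the set $S$ of all $(n-1,R_1,R_2)$ with $(n,R_1,R_2)$ feasible.

**[Normal form, after [8, 14]]** Fix a point of $S$ and a skeleton of a path attaining it. The simple cycles on the states of the skeleton have $N^{O(1)}$ distinct weight vectors, with entries at most $N^2$ in absolute value. Write the point as the weight of the skeleton plus a combination of these vectors, choosing lexicographically least multiplicities in $\mathbb N$.

The vectors of multiplicity at least $6N^6$ are linearly independent. Otherwise Cramer's rule would give an integer dependency with coefficients at most $6N^6$ in absolute value, and adding or subtracting it would give lexicographically smaller multiplicities.

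The point thus lies in a set $b+\mathbb Np_1+\dots+\mathbb Np_j\subseteq S$, where $j\le3$, the $p_i$ are independent, and all entries are $N^{O(1)}$. There are only $N^{O(1)}$ such sets, and $S$ is their union.

**[Invariants]** For each set, complete the $p_i$ to a basis with unit vectors, and let $\Delta$ be the absolute value of its determinant. Membership of a point $x$ depends only on $x\bmod\Delta$ and on the signs of the three coordinates of $x-b$ in this basis.

Recording these data for all the sets divides $\mathbb Z^3$ into $2^{N^{O(1)}}$ classes. Each class is defined by a conjunction of linear inequalities and congruences, and is either contained in $S$ or disjoint from it. Negate the conjunctions of the second kind. ∎

## 5 Encoding Computations in Maximal Occurrences

We start with an example of the mechanism. Section 5.1 turns it into a memory, Section 5.2 builds the pattern, and Section 5.3 characterises the words with the most maximal occurrences.

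**Example 2 (transporting a permutation).** Let $\Gamma$ be an alphabet of $k$ letters, and let $u,v$ be permutations of $\Gamma$. The expression $\bigcup_{x\in\Gamma}x\Gamma^*\#\Gamma^*x$ has $k$ occurrences in $u\#v$. All are maximal iff $u=v$. So $k$ alternatives compare $\log k!$ bits. This works only because the letters of $u$ are distinct. △

### 5.1 Storing the Memory of a Program in a Permutation

**Definition 4 (ring machine).** A *ring machine* has finitely many states, symbols and instructions. It has a non-accepting initial state $p_0$ and a set of accepting states. Some instructions are declared *closing*.

The machine works on $k$ cells. The *content* of a cell is a symbol and a counter in $[0,k]$. Successive steps visit the cells $1,\dots,k,1,\dots$ in turn, and $k$ steps starting at cell 1 form a *round*.

An instruction $(p,a,\mathit{op},a',p')$ changes the state from its *source* $p$ to its *target* $p'$, replaces the symbol $a$ by $a'$, and applies $\mathit{op}$ to the counter. The operations are *keep*, *increment*, *decrement* and *test for zero*. They block if the test fails or the counter would leave $[0,k]$.

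In a run, $c_1,\dots,c_k$ denote the initial contents. Step $i$ uses an instruction $\tau_{k+i}$, reads $c_i$ and writes $c_{k+i}$. A *layer* is a sequence $c_{jk+1},\dots,c_{(j+1)k}$. The run is *tidy* if the contents in each layer are pairwise distinct, and step $i$ uses a closing instruction exactly when $k\mid i$.

**Definition 5 (program).** A *program* is a nondeterministic Turing machine with a read-only input of length $k$ and a binary work tape of at most $(k/4)\log k$ cells. It never halts or blocks. Each execution is divided into *phases* of at most $2^{k/2}$ steps, and each phase ends with the answer yes or no. We write $T$ for the set of $r\ge1$ such that some execution answers yes in phase $r$.

We assume that one execution always answers no. Adding it does not change $T$. From now on, the Turing machine is fixed, $k$ is large, and $D=k2^k$.

**Lemma 3 (simulation).** *There is a ring machine, independent of the input, and there are initial symbols $a_1,\dots,a_k$, computable from the input in polynomial time, such that for all $r\ge1$:*

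1. *whatever the initial counters, if a run of $Dr$ steps ends in an accepting state, then $r\in T$;*
2. *for every execution there is a tidy run of $Dr$ steps that ends in an accepting state iff this execution answers yes in phase $r$.*

*Proof.* **[Controller]** The symbols have several tracks. One holds the input, and one marks the first and last cells. The closing instructions are those applied to the last cell.

Using a head marker, the ring machine runs a Turing machine on $k$ cells, called the *controller*, at a cost of $O(1)$ rounds per step. For a left move it guesses the cell preceding the marker, and blocks if the guess is wrong or missing.

To read or write a counter, the controller marks the symbol of its cell as *working*. It counts the counter down to zero while recording its value, counts it up to the desired value, and removes the mark. At most one cell is working at a time.

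**[Memory]** The controller first writes $i$ in counter $i$, for $i=1,\dots,k$. From then on the counters hold a permutation $\pi$ of $[1,k]$. It is changed only by swaps, which use 0 as a temporary value.

Consider the digits of the inversion table
$$d_i=|\{j<i:\pi(j)<\pi(i)\}|\in[0,i-1].$$
The controller can compute any digit in polynomial time and $O(\log k)$ space.

To increment $d_i<i-1$, it finds the $j<i$ with the least $\pi(j)>\pi(i)$, and swaps $\pi(i)$ and $\pi(j)$. The relative order of $\pi(1),\dots,\pi(i-1)$ is unchanged, and so is the set $\{\pi(1),\dots,\pi(i)\}$. Hence no other digit changes. Decrementing is symmetric.

The digits with $i>k/2$ hold at least $(k/2)(\log k-2)\ge(k/4)\log k$ independent bits. The controller clears them and uses them as the work tape of the program.

**[Clock]** Another track holds a $k$-bit number, initially zero, which is incremented once per round. It overflows exactly at steps $D,2D,\dots$

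Initialisation and one phase take at most $2^{k/2}k^{O(1)}<2^k$ rounds. After each phase the controller waits for the next overflow. The state reached at an overflow is accepting iff the answer was yes, and no other state is accepting.

The initial counters are overwritten before use, which gives claim 1. For claim 2, start with the counters $1,\dots,k$. The cells that are not working then always have distinct counters, and the working cell differs from them by its symbol. ∎

### 5.2 Constructing the Pattern

Add a dummy symbol $\bot$ and two dummy instructions from $p_0$ to $p_0$, one closing and one not. The other instructions are called *real*. Let $\tau_0,\dots,\tau_{k-1}$ be the non-closing dummy and $\tau_k$ the closing one.

Give all symbols and instructions $g$ distinct *headers* $\langle g\rangle\in\{0,1\}^h$ that end with 1, where $h$ is a large constant. We choose the header of a symbol to have two maximal runs of zeros. The header of an instruction from $p$ to $p'$ has
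$$2+[p'\text{ accepting}]-[p\text{ accepting}]\tag{2}$$
such runs, where brackets denote 1 if the condition holds and 0 otherwise.

Put $B=h+k+2$ and $W=2k+2$. A *block* is a word of $\#(0|1)^{B-1}$. We code a content $(a,x)$ by the block $\#\langle a\rangle0^{k+1-x}1^x$, and an instruction $\tau$ by the block $\#\langle\tau\rangle0^{k+1}$. With $Z$ the code of $(\bot,0)$, the *code of a run* of $s$ steps is the sequence of $2s+1+W$ blocks
$$Z\;\tau_0\;c_1\,\tau_1\;\cdots\;c_{k+s}\,\tau_{k+s}\;Z.$$

We use two kinds of subexpressions. Those of the first kind have constant length and do not check the length of a block:
$$\mathbf c(a)=\#\langle a\rangle0^+1^*,\qquad\mathbf i(\tau)=\#\langle\tau\rangle0^+.$$
Their unions over all symbols and over all instructions are $\mathbf c$ and $\mathbf i$. Those of the second kind have length $O(k)$ and match only blocks:
$$\mathbf C=\bigcup_a\#\langle a\rangle(0|1)^{k+1},\qquad\mathbf I=\bigcup_\tau\#\langle\tau\rangle0^{k+1}.$$

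**Definition 6 (cores).** Fix a set $\Phi$ of states. A *core* is a ruler or a step core, defined as follows.

- A *ruler* is a word of $\mathbf C\,\mathbf i\,(\mathbf c\,\mathbf i)^k\,\mathbf C$. It contains exactly $W+1$ letters $\#$.
- A ruler is *initial* if it matches $Z\,\mathbf i(\tau_0)\,\mathbf c(a_1)\mathbf i(\tau_1)\cdots\mathbf c(a_k)\mathbf i(\tau_k)\,\mathbf C$.
- A ruler is *final* if it matches $\mathbf C\,(\mathbf i\,\mathbf c)^k\,\mathbf i(\tau)\,Z$ for a real instruction $\tau$ with target in $\Phi$.
- A *step core* for a real instruction $\tau=(p,a,\mathit{op},a',p')$ is a word of
$$\mathbf I\cdot\#\langle a\rangle0^+1^x\cdot M_\tau\cdot\#\langle a'\rangle0^+1^{x'}\cdot\#\langle\tau\rangle0^{k+1},$$
where $\mathit{op}$ takes $x\in[0,k]$ to $x'\in[0,k]$. Here $M_\tau$ consists of the words of $\mathbf i(\mathbf c\,\mathbf i)^*$ that contain exactly one closing instruction and whose last instruction has target $p$.

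Write $\mathit{Core}$, $\mathit{Init}$ and $\mathit{Fin}$ for the cores, the initial rulers and the final rulers. The pattern is
$$\sigma_\Phi=(\Sigma\cdot\mathit{Core}\mid\mathit{Init})\cdot\Sigma\;\mid\;\Sigma\cdot\mathit{Fin}.$$

It has length $O(k)$ and is computable in polynomial time. Only the union over $x$ needs an argument. The language $M_\tau$ is regular and independent of $k$. Put $E_0=M_\tau\#\langle a'\rangle0^+$ and $E_{y+1}=E_0\mid1E_y1$. The part of a step core from $1^x$ to $1^{x'}$ is then $E_k$, $E_{k-1}1$, $1E_{k-1}$ or $E_0$, according to the four operations.

A step core does not check that its two contents belong to the same cell. The rulers will enforce this through maximality.

Call an occurrence $[s,e]$ of a core in $w$ *usable* if it is an initial ruler whenever $s=1$, and a final ruler whenever $e=|w|$. No ruler is both initial and final. So extending a usable core by one letter on each side, where possible, gives an occurrence of $\sigma_\Phi$. Every occurrence of $\sigma_\Phi$ lies in such an extension.

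Every core begins and ends with a block, and distinct occurrences of blocks cannot overlap. Distinct starts of cores are therefore at least $B$ apart, and so are distinct ends. It follows that extension preserves and reflects inclusion. Hence **the result of $\mathrm{nb}\_\sigma_\Phi$ is the number of usable cores that are maximal among the usable cores.**

### 5.3 Characterising the Extremal Time Series

In a concatenation of blocks, *window $i$* consists of the blocks $i,\dots,i+W$.

**Lemma 4 (alignment).** *Let $w$ have $m>(WB+1)(W+1)$ maximal usable cores. Then $|w|\ge(m+W)B$. If equality holds, then $w$ is a concatenation of $m+W$ blocks, and these cores are its $m$ windows.*

*Proof.* Number the cores $[s_i,e_i]$ from left to right. Both $s_i$ and $e_i$ increase by at least $B$ at each index.

The first and last $\#$ of a step core are followed by instruction headers, while the second and the last but one are followed by symbol headers. Hence:

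(∗) Two step cores can neither start at distance $B$ nor end at distance $B$.

**[A ruler of full length]** Assume $|w|\le(m+W)B$. Then $s_m-s_1\le(m-1)B+WB$, so at most $WB$ of the differences $s_{i+1}-s_i$ exceed $B$. By the bound on $m$, some $W+1$ consecutive differences equal $B$.

By (∗), one of the first two cores in this stretch is a ruler. Let $j$ be its index. It has $W+1$ letters $\#$, and the blocks at $s_j,\dots,s_{j+W}$ are adjacent. Its length is therefore $(W+1)B$, and
$$|w|\ge(s_j-s_1)+(W+1)B+(e_m-e_j)\ge(m+W)B.$$

**[The case of equality]** Equality forces $s_1=1$ and $e_m=|w|$. It also forces the starts up to index $j$, and the ends from index $j$ on, to be exactly $B$ apart. So $w$ consists of $m+W$ blocks. Core $i$ starts with block $i$ when $i\le j$, and ends with block $i+W$ when $i\ge j$.

A ruler spans $W+1$ blocks, so core $i$ is window $i$ whenever it is a ruler. Cores $1$ and $m$ are rulers because they are usable. If core $i$ is a step core, then $1<i<j$ or $j<i<m$, and by (∗) both its neighbours are rulers. Its start lies strictly between their starts, and its end lies strictly between their ends. Hence it is window $i$ too. ∎

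For $r\ge1$ put
$$m_r=2Dr+1,\qquad t_r=(m_r+W)B.$$
As $k$ is large, Lemma 4 applies to every $m\ge m_1$, and $(W+1)B+1<2DB$.

**Lemma 5 (extremal words).** *Let $R$ be the result of $\mathrm{nb}\_\sigma_\Phi$, and consider runs with initial symbols $a_1,\dots,a_k$.*

1. *If $|w|=t_r$, then $R(w)\le m_r$. If equality holds, then $w$ is the code of a run of $Dr$ steps that ends in $\Phi$.*
2. *The code of a tidy run of $Dr$ steps has result $m_r$ if the run ends in $\Phi$, and $m_r-1$ otherwise. Replacing its last $y$ blocks by $0^{yB}$, where $1\le y\le m_r$, gives the result $m_r-y$.*

*Proof.* **[Soundness]** Lemma 4 gives the bound. In the case of equality all windows are cores, the first is an initial ruler, and the last is a final ruler.

The first and last headers of any core are of the same kind, and $W$ is even. The alternation of symbols and instructions in the first window therefore extends to all of $w$. So odd windows are rulers and even windows are step cores.

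Every block except the first and last lies strictly inside an odd window, and thus codes a content or an instruction. The first and last blocks are $Z$. Window $2i$ has the form
$$\tau_{i-1}\,c_i\;\cdots\;\tau_{k+i-1}\,c_{k+i}\,\tau_{k+i}.$$
Since it is a step core, $\tau_{k+i}$ is real, its source is the target of $\tau_{k+i-1}$, and it turns $c_i$ into $c_{k+i}$. Hence $w$ codes a run, which ends in $\Phi$.

**[Completeness]** In the code of a tidy run, the rulers are exactly the odd windows. The even windows are step cores, because $\tau_j$ is closing iff $j$ is a positive multiple of $k$.

We show that there is no other step core. Any step core begins with some $\tau_{j-1}c_j$ and ends with some $c_{k+i}\tau_{k+i}$, where $i,j\ge1$. Exactly one of $\tau_j,\dots,\tau_{k+i-1}$ is closing. So $c_j$ is in the layer preceding that of $c_{k+i}$, which is the layer of $c_i$. An instruction and the content that it writes determine the content that it reads. Thus $c_j=c_i$, and tidiness gives $j=i$.

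The cores are therefore exactly the $m_r$ windows. All are usable, except that the last one is usable only if the run ends in $\Phi$. After the replacement, every core lies in the unchanged prefix, since it ends with a block. The first $m_r-y$ windows remain, and all are usable. ∎

Let $\sigma_{\rm acc}$ and $\sigma_{\rm all}$ be the patterns obtained when $\Phi$ is the set of accepting states and the set of all states. We pair the latter with the catalogue constraint $\mathrm{nb\_steady\_sequence}$, whose pattern is $0^+$.

**Lemma 6 (feasible results).** *For every $r\ge1$:*

1. *For $\mathrm{nb}\_\sigma_{\rm acc}$, we have $U(t_r)=2Dr+[r\in T]$.*
2. *For the pair $(\mathrm{nb}\_\sigma_{\rm all},\mathrm{nb\_steady\_sequence})$, we have $U_1(t_r)=m_r$ and $U_2(t_r)=\lceil t_r/2\rceil$. Among the words of length $t_r$ with $R_1=m_r$, the value $R_2=3(m_r+W)$ is always attained, the value $3(m_r+W)+1$ is attained iff $r\in T$, and no other value is attained.*

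*Proof.* Claim 1 and the value of $U_1$ follow from Lemmas 3 and 5, using the execution that always answers no.

The result $R_2$ counts the maximal runs of zeros, so $U_2(t)=\lceil t/2\rceil$. In the code of a run, each block has one such run after its header, and the corrections in (2) telescope. So $R_2$ is $3(m_r+W)$, plus 1 if the last state is accepting. Lemmas 3 and 5 now give claim 2. ∎

## 6 Deriving the Lower Bounds

Put $H=2^{\lfloor\eta k\log k\rfloor}$, where the constant $\eta>0$ is small enough for a program to handle two numbers up to $H$. Let $\Pi$ be the product of the primes up to $H$. By Chebyshev's estimate there are $\Omega(H/\log H)$ of them. Hence, with $\varphi$ denoting Euler's function,
$$\Pi\ge\varphi(\Pi)\ge2^{k^{\Omega(k)}}.$$

The *sieve program* guesses $q\in[2,H]$, maintains the phase number modulo $q$, and answers yes in phase $r$ iff $q\mid r$. Thus $r\notin T$ iff $r$ is coprime to $\Pi$. An infinite arithmetic progression contains a multiple of every prime that does not divide its difference. Therefore:

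(∗∗) For the sieve program, an infinite arithmetic progression of positive integers that avoids $T$ has a difference divisible by $\Pi$.

Given a large $\ell$, we choose $k=\Theta(\ell)$ so that the patterns have length at most $\ell$.

### 6.1 Bounding the Size of a Complete Database

**Theorem 3 (size of complete databases).** *For every large $\ell$ there is a pattern $\sigma$ of length at most $\ell$ such that every complete database for $(\mathrm{nb}\_\sigma,\mathrm{nb\_steady\_sequence})$ has at least $2^{\ell^{\Omega(\ell)}}$ invariants. This holds even if finitely many infeasible triples may be missed.*

*Proof.* Take $\sigma_{\rm all}$ for the sieve program. By Lemma 6, the triple
$$X_r=\bigl(t_r+1,\;m_r,\;3(m_r+W)+1\bigr)$$
is infeasible iff $r$ is coprime to $\Pi$.

Along these triples, $n$, $R_1$, $R_2$, $\mathrm{up}_1(n)$ and $\mathrm{up}_2(n)$ are all affine in $r$. For the last one, note that the parity of $t_r$ is constant. The set of $r$ for which a given invariant eliminates $X_r$ is therefore empty, or the intersection of an interval with a residue class.

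If the invariant is valid, this set avoids $T$. If the set is also infinite, then by (∗∗) it lies in a single class modulo $\Pi$. So each of the $\varphi(\Pi)$ classes coprime to $\Pi$ needs its own invariant in any finite database. ∎

### 6.2 Bounding the Size of a Gap Automaton

**Theorem 4 (size of gap automata).** *For large $\ell$ and all $\delta\ge0$, the largest $\delta$-gap automaton of a constraint with a pattern of length at most $\ell$ has*
$$2^{\ell^{\Theta(\ell)}}(\delta+1)^{\Theta(\ell)}$$
*states, with constants independent of $\delta$. The lower bound holds within the $\mathrm{nb}\_\sigma$ family. Its factor $2^{\ell^{\Omega(\ell)}}$ is also a lower bound for nondeterministic automata.*

*Proof.* Theorem 1 gives the upper bound.

**[Dependence on $\ell$]** Take $\sigma_{\rm acc}$ for the sieve program, and a nondeterministic automaton with $Y$ states for the words of gap $\delta$. Form its product with the automaton of Lemma 1, and record the parity of the weight and the length modulo $2DB$. This gives an automaton with at most $4YNDB$ states for the words of gap $\delta$ such that
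$$R\equiv\delta\pmod2,\qquad|w|\equiv(W+1)B\pmod{2DB}.$$

An accepted word longer than $(W+1)B$ has length $t_r$ for some $r\ge1$. Since $U(t_r)=R+\delta$ is even, Lemma 6 gives $r\notin T$. Conversely, for every large $r\notin T$, Lemma 5 with $y=\delta+1$ gives an accepted word of length $t_r$.

Some accepting path of such a length therefore contains a simple cycle. The length of the cycle is $2DBq$, with $1\le q\le2YN$. Repeating it shows that a progression of difference $q$ avoids $T$. By (∗∗),
$$Y\ge\Pi/(2N)\ge2^{\ell^{\Omega(\ell)}}.$$

**[Dependence on $\delta$]** Let $p=\lfloor(\ell-3)/7\rfloor$ and $b_j=\#1^j\#$. Put $G_1=1\#\Sigma^*\#1$ and $G_{j+1}=1(\#\Sigma^*\#\mid G_j)1$. The pattern $0\mid\#G_p\#$ has length $7p+3$ and language $\{0\}\cup\bigcup_{j\le p}b_j\Sigma^*b_j$. Maximal occurrences have distinct starts, so the word $0^t$ shows that $U(t)=t$.

For $x\in\mathbb N^p$ let $u_x=b_10^{x_1}\cdots b_p0^{x_p}$, and let $\Lambda=\sum_j|b_j|$. In $u_xb_j1^y$, the maximal occurrences are the zeros before the first copy of $b_j$, and the interval spanning the two copies. The gap of this word is
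$$\Lambda+j+1+y+(x_j+\dots+x_p).$$

Suppose that $\sum_ix_i\le\delta-\Lambda-p-1$. For each $j$, exactly one $y\ge0$ then gives gap $\delta$, and these $p$ values determine $x$. Such words $u_x$ are thus pairwise inequivalent.

We have $\Lambda+p+1\le5p^2$. For $\delta\ge10p^2$, all $x$ with entries at most $\delta/(2p)$ therefore qualify. So the automaton has at least $((\delta+1)/(10p^2))^p$ states, a bound that is trivial for smaller $\delta$.

The worst case is at least the geometric mean of the two lower bounds, which has the stated form. ∎

### 6.3 Mining, Proving and Analysing Invariants

For the constraint $\mathrm{nb}\_\sigma_{\rm acc}$, consider the invariant
$$\neg\bigl(n\ge t_1+1\;\wedge\;n\bmod2DB=(W+1)B+1\;\wedge\;R\bmod2=0\;\wedge\;R=\mathrm{up}(n)\bigr).\tag{3}$$
It consists of four atomic relations of [2], with constants of $O(k)$ bits. By Lemma 6, it has a counterexample of length $n$ iff $n=t_r+1$ for some positive $r\notin T$.

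**Theorem 5 (shortest counterexamples).** *For patterns of length at most $\ell$, an invalid invariant written with $s$ bits has a counterexample of length at most $2^{s^{O(1)}\ell^{O(\ell)}}$. For every large $\ell$, some invalid invariant of the form (3), with a pattern of length at most $\ell$ and $s=O(\ell)$, has no counterexample shorter than $2^{\ell^{\Omega(\ell)}}$.*

*Proof.* **[Lower bound]** Modify the sieve program so that it answers yes iff $q\nmid r$. The least positive $r\notin T$ is then $\mathrm{lcm}(2,\dots,H)\ge\Pi$.

**[Upper bound]** Use the product automaton of Theorem 2, with $P$ and $\theta$ from Lemma 2. Fix either a value $t<\theta$, or a residue of $t$ modulo $P$ together with the condition $t\ge\theta$. Then $U_1$ and $U_2$ are affine in $t$. They can be computed from at most two values each, obtained in time $N^{O(1)}$ by repeated squaring of $(\max,+)$ matrices.

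Fix also the two end states of an accepting path and the connected set of transitions that it uses. By Euler's theorem, the possible multiplicities of these transitions are the positive integer solutions of the flow equations. The values $t,R_1,R_2$ are linear in the multiplicities.

After adding one variable per congruence, a violation of the invariant is described by an integer linear program of size $(sN)^{O(1)}$. A feasible integer program has a solution whose bit length is polynomial in its size [10]. ∎

**Theorem 6 (complexity of validity and facet analysis).** *The following problems are coNEXPTIME-complete, with the patterns in the input and all numbers in binary.*

1. *Given two constraints and an invariant, is the invariant valid?*
2. *Given two constraints, a linear inequality and integers $c\ge1$ and $d$, is the inequality a facet at every large enough length $n\equiv d\pmod c$?*

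*Proof.* **[Membership]** For problem 1, guess the choices made in the proof of Theorem 5 and a solution of the integer program. They can be checked in exponential time.

For problem 2, write the inequality as $e+e_0n+e_1R_1+e_2R_2\ge0$. In the product automaton, give a transition with weights $r_1,r_2$ the vector
$$(-e_0-e_1r_1-e_2r_2,\;\pm r_1,\;\pm r_2),$$
with both signs positive or both negative. Let $V^+(t)$ and $V^-(t)$ be the two lexicographic maxima.

The inequality is a facet at length $t+1$ iff the first coordinate of $V^+(t)$ is $e+e_0$ and the last two coordinates of $V^+(t)+V^-(t)$ are not both zero. By Lemma 2, these functions are eventually affine on each class modulo $cP$. The condition holds eventually on such a class iff the first coordinate is identically $e+e_0$ and the last two are not both identically zero.

To certify a negative answer, guess a class with $t+1\equiv d\pmod c$ on which this fails. The affine functions can again be computed by repeated squaring, in exponential time.

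**[Hardness]** In Succinct 3SAT, a circuit of size $s$ maps the index of a clause to its three literals, whose variables have indices in $[1,2^s]$. Deciding whether the formula is satisfiable is NEXPTIME-complete [11, Chapter 20].

Following [13], let an integer $r$ make variable $i$ true iff the $i$-th prime divides $r$. Every assignment is obtained for infinitely many $r$.

Consider the program that guesses a clause, computes its three primes, and maintains the phase number modulo each of them. It answers yes in phase $r$ iff the assignment of $r$ falsifies the clause. The primes have $O(s)$ bits and can be found in time $2^{O(s)}$ and space $O(s)$. Pad the input to a sufficiently large length $k=s^{O(1)}$. The program then meets Definition 5, and uses at most $k$ bits of memory.

If the formula is unsatisfiable, then $T$ contains all positive integers. Otherwise it misses infinitely many. Hence (3) is valid iff the formula is unsatisfiable.

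For problem 2, take the pair of Lemma 6, the inequality $BR_1\le n-1-WB$, and the lengths $n\equiv(W+1)B+1\pmod{2DB}$. At $n=t_r+1$ the inequality reads $R_1\le m_r$. By Lemma 6 it is a facet there iff $r\in T$. ∎

### 6.4 Restricting to Homogeneous Seed Transducers

We do not claim that the patterns $\sigma_\Phi$ have seed transducers. We now examine what changes when a homogeneous one exists. In this setting, the construction of [2] for $\mathrm{nb}\_\sigma$ uses three registers, and has $\Theta(\delta^3)$ states before minimisation.

**Theorem 7 (homogeneous case).** *Consider only constraints $\mathrm{nb}\_\sigma$ whose pattern has a homogeneous seed transducer.*

1. *If the transducer has $m$ states, then the $\delta$-gap automaton has at most $m^2(\delta+3)$ states. It has more than $\delta$ states whenever some word has gap $\delta$.*
2. *For every large $\ell$, some pair with patterns of length at most $\ell$ needs $2^{2^{\Omega(\ell)}}$ invariants in any complete database. Problem 2 of Theorem 6 remains coNEXPTIME-hard.*

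*Proof.* **[Proof of 1]** Let $c+d$ be the length of a shortest path from the initial state that contains a found-transition. Both $d$ and $c+d$ lie in $[1,m]$. The earliest possible position of the $j$-th found-transition is $c+jd$, so $U(t)=\max(0,\lfloor(t-c)/d\rfloor)$. With $y=|w|-dR(w)$, the gap of $w$ is
$$\max\bigl(0,\lfloor(y-c)/d\rfloor\bigr).$$

Found-transitions are at least $d$ positions apart, so appending any word lowers $y$ by at most $d-1$. Hence $y\ge1-d$. Moreover, once $y\ge c+d(\delta+2)$, all extensions have a gap above $\delta$.

It thus suffices to keep the state of the transducer and one of $c+d(\delta+3)-1<m(\delta+3)$ values of $y$, together with one rejecting sink. For the lower bound, a word of gap $\delta$ has length at least $\delta$, since $U(t)\le t$, and a shortest accepted word visits no state twice.

**[Proof of 2]** Restrict programs to $k$ bits of memory. These fit on a track, so Lemma 3 needs no counters. Add to the ring machine a non-accepting sink state. From every state, add instructions leading to it that read any symbol and write any symbol, including $\bot$. Code each symbol or instruction $g$ by the block $\#\langle g\rangle0$, of constant length $B$.

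A core is now a sequence of $W+1$ such blocks, alternating between symbols and instructions, of one of two kinds:

- any such sequence that begins with a symbol;
- a sequence $\tau\,a\cdots\tau'\,a'\,\tau''$, where the real instruction $\tau''$ leaves the target of $\tau'$, reads $a$ and writes $a'$.

The initial cores are those beginning with $\bot\,\tau_0\,a_1\tau_1\cdots a_k\tau_k$. Take the pattern $\Sigma\cdot\mathit{Core}\mid\mathit{Init}$, which has length $O(k)$.

All cores have the same length. The result therefore counts the cores that are initial or do not start at position 1. A transducer that remembers the last $(W+1)B$ letters can report each of them at its end. Ends of cores are at least $B$ apart, and the sink lets every core be continued by one block into a new core. So this transducer is homogeneous with $d=B$. The pattern $0^+$ has one with $d=2$.

A word of length $t_r$ has result at most $m_r$. Equality holds iff all its windows are cores and the first is initial. This means that it codes a run of $Dr$ steps, with an arbitrary symbol in the last block. Claim 2 of Lemma 6 therefore holds for this pattern.

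The proof of Theorem 3 now applies with $H=2^{\lfloor\eta k\rfloor}$. The hardness proof for problem 2 applies unchanged, as its program uses at most $k$ bits. ∎

**Example 3 (peaks).** The seed transducer for peaks in [2] has three states, and the construction given there uses $4(2\delta+3)^3$ states before minimisation. By Theorem 7, $9(\delta+3)$ states suffice. △

## 7 Conclusion

For the $\mathrm{nb}\_\sigma$ and $\mathrm{sum\_width}\_\sigma$ families, gap automata and complete databases in the sense of Definition 1 exist for every pattern. Their worst-case sizes are $2^{\ell^{\Theta(\ell)}}(\delta+1)^{\Theta(\ell)}$ and $2^{\ell^{\Theta(\ell)}}$. Replacing gap automata by another proof technique cannot give an efficient complete method, since validity and facet analysis are coNEXPTIME-complete.

For $\mathrm{nb}\_\sigma$, a homogeneous seed transducer makes the gap automaton linear in $\delta$, but does not make the database small. In that class the worst-case size of a complete database lies between $2^{2^{\Omega(\ell)}}$ and $2^{\ell^{O(\ell)}}$, and we leave its exact order open.
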